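\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large \textbf{An elementary proof of Berry-Ess\'een bounds for\\[4pt]
parameter estimation of general Gaussian processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent\textbf{Abstract:} We give a short, self-contained proof of the
Wasserstein and total variation bounds of Douissi, Es-Sebaiy and Viens
\cite{DEV} for the empirical second moment of a Gaussian sequence which need
not be stationary. The proof uses the diagonalization of a covariance matrix
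and Plancherel's identity. It needs no Malliavin calculus, no Stein equation,
no smoothing inequality and no earlier normal approximation theorem. The
point is that the characteristic function of a standardized sum of Gaussian
squares is never smaller in modulus than that of the normal law. One
third-order estimate therefore holds at all frequencies, and it controls both
distances. The resulting bounds have explicit constants and no
fourth-cumulant term. The same computation shows that both distances have
exactly the order of the third moment, whatever the covariance.

\medskip

\noindent\textbf{Key words}: Berry-Ess\'een bound; non-stationary Gaussian
sequence; characteristic function; third moment theorem; parameter
estimation.

\section{Introduction}

This paper concerns the speed at which the empirical second moment of a
centered Gaussian sequence, viewed as an estimator of the limiting variance,
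becomes normal. The main result of Douissi, Es-Sebaiy and Viens
\cite[Theorem 6]{DEV} bounds the Wasserstein error by three terms, which
account for the bias, the variance, and the memory of the data. It is
accompanied by a total variation bound \cite[Theorem 4]{DEV}. We prove both
theorems from first principles, under the same hypotheses and in a slightly
stronger form.

The argument in \cite{DEV} rests on the optimal fourth moment theorem of
Nourdin and Peccati \cite{NP2015}. That theorem is proved by Malliavin
integration by parts, three successive uses of Stein's equation, and estimates
on iterated Gamma operators from \cite{BBNP}. To apply it, one must then bound
a third and a fourth cumulant, again following \cite{BBNP}. Moreover, total
variation does not dominate the Wasserstein distance, so a Wasserstein version
of \cite{NP2015} is also needed; it can be found in \cite[Remark 2.2]{DEKN}.

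Another available route is to diagonalize the covariance matrix and quote
general theorems on independent summands. The mean central limit theorem of
Esseen \cite{Esseen} handles the Wasserstein distance. Goldstein's version
\cite{Goldstein}, proved by Stein's method and zero-bias couplings, gives a
much smaller constant than ours. Total variation calls for a separate and
harder theorem, such as that of Bobkov, Chistyakov and G\"otze \cite{BCG}. In
a similar spirit, Veillette and Taqqu \cite{VT} deduce from the classical
Berry-Ess\'een theorem that the Kolmogorov distance is bounded by the third
cumulant. In each case the analytic work is done inside the quoted theorem.

For sums of Gaussian squares, most of that work is unnecessary. Our proof has
three steps.

\begin{enumerate}
\item Each of the two distances is bounded by an $L^{1}$ norm, and hence by
the $L^{2}$ norms of a Fourier transform and its derivative
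(Lemma \ref{fourier}).

\item The characteristic function of the standardized sum has the form
$\psi(t)=e^{-t^{2}/2+r(t)}$, where $|r(t)|\leq\kappa|t|^{3}/6$ and $\kappa$ is
the third moment. Since $1+x\leq e^{x}$, the real part of $r$ is nonnegative.
Consequently $|\psi(t)-e^{-t^{2}/2}|\leq|r(t)\psi(t)|$ on the whole line. This
can be integrated directly, with no cut-off and no separate treatment of high
frequencies (Proposition \ref{main}).

\item The third moment is the normalized trace of the cube of the covariance
matrix. One use of the arithmetic-geometric mean inequality bounds it in terms
of the memory (Section \ref{normality}).
\end{enumerate}

The ingredients are classical. Lemma \ref{fourier} is a form of the
Carlson-Beurling inequality, a standard tool for mean central limit theorems;
see \cite{Esseen} and \cite[Chapters 1 and 5]{IL}. The inequality
$|\psi(t)|\geq e^{-t^{2}/2}$ is a familiar property of standardized infinitely
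divisible laws. The closest work in method is that of Zhang \cite{Zhang}, who
used characteristic functions to compare the density of a weighted chi-square
sum with the normal density in the uniform norm, and we claim no novelty for
the pointwise estimates on $\psi$. The inequality of step 3 is the one in
\cite{BBNP} and \cite{DEV}. Our contribution is to show that these few facts
give both theorems of \cite{DEV} at once.

Section 2 carries out steps 1 and 2. Section 3 recalls the estimation problem,
carries out step 3, and states and proves the theorems. Section 4, on which
nothing else depends, gives matching lower bounds and answers a question
raised in \cite[Remark 5]{DEV}. We do not revisit the Ornstein-Uhlenbeck
examples of \cite{DEV}.

\section{Preliminaries, and elements of Fourier analysis}

Throughout, $N,Z_{1},Z_{2},\ldots$ are independent standard normal variables,
and integrals without limits are over $\mathbb{R}$. We write
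\begin{align*}
d_{TV}(Y,N)&=\sup_{B\text{ Borel}}|P[Y\in B]-P[N\in B]|,\\
d_{W}(Y,N)&=\sup_{h\ 1\text{-Lipschitz}}|Eh(Y)-Eh(N)|.
\end{align*}
Clearly $d_{W}(Y,N)\leq E|Y-Y'|+d_{W}(Y',N)$. Also, both distances are at most
$2$ whenever $E[Y^{2}]\leq1$.

\subsection{A lemma for both distances}

For a function $g$ which is differentiable away from $0$, set
\[
\|g\|_{*}^{2}:=\frac12\int\left(|g(t)|^{2}+|g'(t)|^{2}\right)dt.
\]

\begin{lemma}\label{fourier}
Let $Y$ have a density and a finite variance. Set
$\Delta(t):=E[e^{itY}]-e^{-t^{2}/2}$ and $D(t):=\Delta(t)/t$. Then
\[
d_{TV}(Y,N)\leq\|\Delta\|_{*}\qquad\text{and}\qquad
d_{W}(Y,N)\leq\|D\|_{*}.
\]
\end{lemma}

\begin{proof}
Let $u$ be a real function with $\int(1+|x|)|u(x)|dx<\infty$, and let
$\hat u(t):=\int e^{itx}u(x)dx$. Then $\hat u'$ is the transform of $ixu(x)$.
Plancherel's identity holds for every integrable function, with both sides
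possibly infinite. Together with the Cauchy-Schwarz inequality it gives
\begin{equation}\label{CB}
\left(\int|u(x)|dx\right)^{2}\leq\pi\int(1+x^{2})u(x)^{2}dx
=\|\hat u\|_{*}^{2}.
\end{equation}
For the first claim, take for $u$ the difference of the densities of $Y$ and
$N$, so that $\hat u=\Delta$.

For the second, take $u(x):=P[Y>x]-P[N>x]$, which is admissible because the
variances are finite. By Fubini's theorem, $Eh(Y)-Eh(N)=\int h'(x)u(x)dx$ for
every Lipschitz $h$. Hence $d_{W}(Y,N)\leq\int|u(x)|dx$. The choice
$h(x)=e^{itx}$ shows that $D=i\hat u$, and (\ref{CB}) applies again.
\end{proof}

\subsection{Weighted sums of Gaussian squares}

Consider a variable of the form
\begin{equation}\label{F}
F=\frac12\sum_{j=1}^{n}a_{j}(Z_{j}^{2}-1),\qquad a_{j}\geq0,\qquad
\sum_{j=1}^{n}a_{j}^{2}=2.
\end{equation}
It is centered, and it has a density because some $a_{j}$ is nonzero. The
cumulants of $Z_{j}^{2}$ of orders $2,3,4$ are $2,8,48$. Therefore
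\begin{equation}\label{moments}
E[F^{2}]=1,\qquad\kappa:=E[F^{3}]=\sum_{j}a_{j}^{3},\qquad
E[F^{4}]=3+3\sum_{j}a_{j}^{4}.
\end{equation}

\begin{proposition}\label{main}
For every $F$ as in (\ref{F}), both $d_{TV}(F,N)$ and $d_{W}(F,N)$ are at most
$30\kappa$.
\end{proposition}

\begin{proof}
Since $E[e^{isZ_{j}^{2}/2}]=(1-is)^{-1/2}$, the characteristic function of $F$
is $\psi(t)=e^{-t^{2}/2+r(t)}$, where, with the principal logarithm,
\[
r(t):=\frac{t^{2}}{2}-\frac12\sum_{j}\big(ia_{j}t+\log(1-ia_{j}t)\big).
\]
We have $r(0)=0$ and, because $\sum_{j}a_{j}^{2}=2$,
\begin{equation}\label{rprime}
r'(t)=\frac t2\sum_{j}a_{j}^{2}\left(1-\frac{1}{1-ia_{j}t}\right)
=-\frac{it^{2}}{2}\sum_{j}\frac{a_{j}^{3}}{1-ia_{j}t}.
\end{equation}
Thus $|r'(t)|\leq\kappa t^{2}/2$ and $|r(t)|\leq\kappa|t|^{3}/6$. Next, by
$1+x\leq e^{x}$,
\begin{equation}\label{modulus}
|\psi(t)|=\prod_{j}(1+a_{j}^{2}t^{2})^{-1/4}\geq e^{-t^{2}/2}.
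\end{equation}
This says that $\operatorname{Re}r\geq0$, whence
$|1-e^{-r}|=|r\int_{0}^{1}e^{-sr}ds|\leq|r|$. The function
$\Delta(t)=\psi(t)-e^{-t^{2}/2}$ satisfies $\Delta=(1-e^{-r})\psi$ and
$\Delta'=r'\psi-t\Delta$. So, for every real $t$,
\begin{equation}\label{global}
|\Delta(t)|\leq\frac{\kappa}{6}|t|^{3}|\psi(t)|,\qquad
|\Delta'(t)|\leq\frac{\kappa}{6}(3t^{2}+t^{4})|\psi(t)|.
\end{equation}

It remains to integrate. We may assume $\kappa\leq1/15$, since both distances
are at most $2$. Then $a_{j}^{2}\leq\kappa^{2/3}<1/6$ for all $j$. Put
$w(t):=1+t^{2}/6$. Bernoulli's inequality gives
$w(t)^{6a_{j}^{2}}\leq1+a_{j}^{2}t^{2}$, so the product in (\ref{modulus}) is
at most $w(t)^{-3}$. By (\ref{global}), the four functions
\[
\Delta,\qquad\Delta',\qquad D=\Delta/t,\qquad D'=\Delta'/t-\Delta/t^{2}
\]
are bounded in modulus by $\kappa w^{-3}/6$ times $|t|^{3}$, $3t^{2}+t^{4}$,
$t^{2}$ and $4|t|+|t|^{3}$ respectively. Each of these factors is at most
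$36+12t^{2}+t^{4}=36w^{2}$, so each function is bounded by $6\kappa/w$. Since
$\int w^{-2}dt=\pi\sqrt6/2<4$, both $\|\Delta\|_{*}$ and $\|D\|_{*}$ are at
most $12\kappa$. Lemma \ref{fourier} finishes the proof.
\end{proof}

\section{General context}

Let $X=\{X_{n}\}_{n\geq1}$ be a centered Gaussian sequence and let $f$ be a
real number. In the notation of \cite{DEV}, the estimator of $f$, its mean,
and its rescaled fluctuation are
\[
\hat f_{n}:=\frac1n\sum_{i=1}^{n}X_{i}^{2},\qquad A_{n}:=E[\hat f_{n}],\qquad
V_{n}:=\sqrt n\,(\hat f_{n}-A_{n}).
\]
Set $v_{n}:=E[V_{n}^{2}]$ and $F_{n}:=V_{n}/\sqrt{v_{n}}$. Any statement in
which we divide by $v_{n}$ is understood for $v_{n}>0$; this only excludes the
case $X_{1}=\cdots=X_{n}=0$. The hypotheses of \cite{DEV} are the following,
with limits taken as $n\to\infty$.

\begin{itemize}
\item[$(\mathcal{H}1)$] $E[X_{n}^{2}]\to f$.
\item[$(\mathcal{H}2)$] $v_{n}\to\sigma^{2}$ for some $\sigma>0$.
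\item[$(\mathcal{H}3)$] There are a constant $K$ and a positive even function
$\rho$ with $\rho(0)=1$ such that $|E[X_{i}X_{j}]|\leq K\rho(i-j)$ for all
$i,j$.
\item[$(\mathcal{H}4)$] $\sqrt n\,|A_{n}-f|\to0$.
\end{itemize}

None of these is needed to put $F_{n}$ in the form (\ref{F}). Let
$\Gamma=(\gamma_{ij})$ be the covariance matrix of $(X_{1},\ldots,X_{n})$, with
eigenvalues $\lambda_{1},\ldots,\lambda_{n}\geq0$. Writing this vector in an
orthonormal eigenbasis shows that $\sum_{i}X_{i}^{2}$ has the law of
$\sum_{j}\lambda_{j}Z_{j}^{2}$. Hence $nv_{n}=2\sum_{j}\lambda_{j}^{2}$, and
$F_{n}$ has the law of (\ref{F}) with
\begin{equation}\label{weights}
a_{j}=\frac{2\lambda_{j}}{\sqrt{nv_{n}}},\qquad
\kappa=E[F_{n}^{3}]=\frac{8\tr(\Gamma^{3})}{(nv_{n})^{3/2}}.
\end{equation}

\subsection{Strong consistency}

Although we do not use it later, \cite[Theorem 2]{DEV} follows at once from
this representation.

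\begin{theorem}
Under $(\mathcal{H}1)$ and $(\mathcal{H}2)$, $\hat f_{n}\to f$ almost surely.
\end{theorem}

\begin{proof}
By (\ref{moments}) and $\sum_{j}a_{j}^{4}\leq4$, we have
$E[(\hat f_{n}-A_{n})^{4}]\leq15v_{n}^{2}/n^{2}$. This is summable by
$(\mathcal{H}2)$, so $\hat f_{n}-A_{n}\to0$ almost surely. Finally
$A_{n}\to f$ by $(\mathcal{H}1)$.
\end{proof}

\subsection{Asymptotic normality}\label{normality}

Assume $(\mathcal{H}3)$. The memory of $X$ enters our bounds only through
\[
R_{n}:=\frac{1}{\sqrt n}\Big(\sum_{|k|<n}\rho(k)^{3/2}\Big)^{2}.
\]
The arithmetic-geometric mean inequality gives
\[
|xyz|\leq\tfrac13\left(|xy|^{3/2}+|yz|^{3/2}+|zx|^{3/2}\right).
\]
Apply it to each term of
$\tr(\Gamma^{3})=\sum_{i,j,k}\gamma_{ij}\gamma_{jk}\gamma_{ki}$. The three
resulting sums are equal by symmetry, so
\begin{equation}\label{trace}
\tr(\Gamma^{3})\leq\sum_{i=1}^{n}\Big(\sum_{j=1}^{n}|\gamma_{ij}|^{3/2}\Big)^{2}
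\leq K^{3}n^{3/2}R_{n}.
\end{equation}

\begin{theorem}\label{TV}
Under $(\mathcal{H}3)$, for every $n\geq1$,
\begin{equation}\label{both}
\max\big\{d_{TV}(F_{n},N),\,d_{W}(F_{n},N)\big\}
\leq\frac{240K^{3}}{v_{n}^{3/2}}\,R_{n}.
\end{equation}
If moreover $\rho(t)=O(|t|^{-\beta})$ as $|t|\to\infty$, with $\beta\geq1/2$,
then there is a constant $C$, depending only on $\rho$ and $\beta$, such that
for every $n>1$,
\begin{equation}\label{rates}
R_{n}\leq C\begin{cases}
1 & \text{if }\beta=\frac12,\\[2pt]
n^{\frac32-3\beta} & \text{if }\frac12<\beta<\frac23,\\[2pt]
n^{-\frac12}(\log n)^{2} & \text{if }\beta=\frac23,\\[2pt]
n^{-\frac12} & \text{if }\beta>\frac23.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{main}, (\ref{weights}) and (\ref{trace}) give (\ref{both}).
For (\ref{rates}), the sum in $R_{n}$ is at most a constant times
$\sum_{k=1}^{n}k^{-3\beta/2}$. This is $O(n^{1-3\beta/2})$, $O(\log n)$ or
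$O(1)$ according as $\beta<2/3$, $\beta=2/3$ or $\beta>2/3$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{W}
Under $(\mathcal{H}3)$, for every $n\geq1$,
\begin{equation}\label{W1}
d_{W}\left(\sqrt{\frac{n}{v_{n}}}\,(\hat f_{n}-f),N\right)
\leq\sqrt{\frac{n}{v_{n}}}\,|A_{n}-f|+\frac{240K^{3}}{v_{n}^{3/2}}\,R_{n},
\end{equation}
and, for every $\sigma>0$,
\begin{equation}\label{W2}
d_{W}\left(\frac{\sqrt n}{\sigma}(\hat f_{n}-f),N\right)
\leq\frac{\sqrt n}{\sigma}|A_{n}-f|+\frac{4}{\sigma^{2}}|v_{n}-\sigma^{2}|
+\frac{680K^{3}}{\sigma^{3}}R_{n}.
\end{equation}
If $\rho(t)=O(|t|^{-\beta})$ with $\beta\geq1/2$, and $n>1$, then $R_{n}$ may
be replaced in both bounds by the right-hand side of (\ref{rates}). If
$\beta>1/2$, and $(\mathcal{H}2)$ and $(\mathcal{H}4)$ also hold, then
\[
\sqrt n\,(\hat f_{n}-f)\overset{law}{\longrightarrow}\mathcal{N}(0,\sigma^{2}).
\]
\end{theorem}

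\begin{proof}
We have $\sqrt n(\hat f_{n}-f)=V_{n}+\sqrt n(A_{n}-f)$. Adding a constant $b$
to a variable increases its Wasserstein distance to $N$ by at most $|b|$. So
(\ref{W1}) follows from (\ref{both}), and for (\ref{W2}) it suffices to bound
$d_{W}(V_{n}/\sigma,N)$ by the last two terms.

If $v_{n}<\sigma^{2}/2$, then
$d_{W}(V_{n}/\sigma,N)\leq2\leq4|v_{n}-\sigma^{2}|/\sigma^{2}$. If
$v_{n}\geq\sigma^{2}/2$, then
\[
E\left|\frac{V_{n}}{\sigma}-F_{n}\right|
\leq\left|\frac{\sqrt{v_{n}}}{\sigma}-1\right|
\leq\frac{|v_{n}-\sigma^{2}|}{\sigma^{2}},
\]
while $d_{W}(F_{n},N)\leq680K^{3}R_{n}/\sigma^{3}$ by (\ref{both}), since
$240\cdot2^{3/2}<680$. This proves (\ref{W2}).

Under the final assumptions, all three terms in (\ref{W2}) tend to $0$, and
convergence in $d_{W}$ implies convergence in law.
\end{proof}

\begin{remark}
Theorems \ref{TV} and \ref{W} contain Theorems 4 and 6 of \cite{DEV}. The
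general total variation bound there is a constant times the maximum of
$R_{n}/v_{n}^{3/2}$ and a second quantity, which comes from the fourth cumulant
and which (\ref{both}) shows to be unnecessary. The bounds there which involve
$\beta$ and are normalized by $v_{n}$ carry the factor
$1/(v_{n}^{2}\wedge v_{n}^{3/2})$, which is at least our $v_{n}^{-3/2}$. The
three-term bound there is (\ref{W2}) combined with (\ref{rates}), for the
$\sigma$ given by $(\mathcal{H}2)$.
\end{remark}

\section{Application to the third moment theorem}

Neufcourt and Viens \cite{NV} showed that $d_{TV}(F_{n},N)$ has the order of
the third moment when $X$ is stationary, under sign and monotonicity conditions
on the covariance. In \cite[Remark 5]{DEV} it is asked whether the third
cumulant dominates the fourth for other sequences in the second chaos, for
instance in the absence of $(\mathcal{H}3)$. For sums of squares, the formulas
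of Section 2 show that no hypothesis is needed.

\begin{theorem}
Let $X$ be any centered Gaussian sequence, and let $\kappa=E[F_{n}^{3}]$. Then
$E[F_{n}^{4}]-3\leq3\kappa^{4/3}$, and
\[
\frac{\kappa}{72}\leq d_{TV}(F_{n},N)\leq30\kappa,\qquad
\frac{\kappa}{36}\leq d_{W}(F_{n},N)\leq30\kappa.
\]
\end{theorem}

\begin{proof}
The first claim follows from (\ref{moments}) and $a_{j}\leq\kappa^{1/3}$. The
upper bounds are Proposition \ref{main}. For the lower bounds, (\ref{rprime})
and $a_{j}^{2}\leq2$ give
\[
\theta:=-\operatorname{Im}r(1)
=\frac12\sum_{j}\int_{0}^{1}\frac{a_{j}^{3}t^{2}}{1+a_{j}^{2}t^{2}}\,dt
\in\left[\frac{\kappa}{18},\frac{\kappa}{6}\right].
\]
Since $\kappa\leq2\sqrt2$, we have $\theta<1/2$, and thus
$\sin\theta\geq\theta-\theta^{3}/6\geq23\theta/24$. By (\ref{modulus}),
\[
|E\sin F_{n}-E\sin N|=|\operatorname{Im}\psi(1)|=|\psi(1)|\sin\theta
\geq\frac{23\,\theta}{24\sqrt e}\geq\frac{\theta}{2}\geq\frac{\kappa}{36}.
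\]
The left-hand side is at most $d_{W}(F_{n},N)$, and at most
$2d_{TV}(F_{n},N)$.
\end{proof}

\begin{remark}
This does not extend to the whole second chaos, where the weights can have both
signs. The standardized variable
$(4n)^{-1/2}\sum_{j=1}^{n}(Z_{2j-1}^{2}-Z_{2j}^{2})$ has third cumulant $0$ and
fourth cumulant $6/n$.
\end{remark}

\end{document}
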